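# Conditional Independence in Generic Stochastic Differential Equations: A Complete Separation Criterion and the Limits of Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-based causal discovery for stochastic differential equations (SDEs) assumes that every conditional independence (CI) between path segments has a graphical explanation. Manten et al. (2025a) conjectured that this faithfulness assumption holds for almost all coefficients in families such as the affine ones. We prove the conjecture for linear drift with constant noise. With affine diffusion coefficients, we show that it fails almost surely on every acyclic graph that has an edge. We then determine which independences a generic nonlinear diffusion has. A graphical criterion, v-separation, is necessary and sufficient for CI between arbitrary collections of path segments, allowing for cycles, hidden nodes and dependence in the diffusion. Finally, we characterize what these independences reveal about a fully observed graph on $d$ nodes, and extract it with $O(d^3)$ queries. They determine neither the orientation of a directed ring nor, under diffusion dependence, all edges of an acyclic graph.

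## 1 Introduction

Manten et al. (2025a) introduced a signature kernel CI test for path segments and used it to recover the dependence graph of an acyclic SDE. They left two questions open. Is faithfulness typical, as they conjecture in their Appendix A.8? And how much of a cyclic graph can such tests recover?

Both questions require knowing all the independences of a typical SDE. A Markov property gives only some of them. We find the full list.

**Data generating process.** Let $V=[d]$ and

$$
dX^k_t=\mu^k(X_t)\,dt+\sigma^k(X_t)\,dW^k_t,\qquad k\in V,\quad t\in[0,T]. \tag{1}
$$

The Brownian motions and initial values are jointly independent. Except in the affine models of Theorem 3.4, $\mu^k$ is bounded and measurable, while $\sigma^k$ is smooth, bounded with all its derivatives, and bounded below by a positive constant. Girsanov's theorem then gives a unique law $P_\mu$.

**Induced causal graph.** Let $\mathcal G$ be any directed graph on $V$, and let $\mathcal H\subseteq\mathcal G$ be a subgraph of *volatility edges*. Every node may depend on itself, and we do not count these loops as edges. The drift $\mu^j$ depends only on the *family* $\mathrm{fa}(j)$, consisting of $j$ and its parents in $\mathcal G$. The coefficient $\sigma^j$ depends only on $j$ and its parents in $\mathcal H$. We write $\mathrm{an}(S)$ and $\mathrm{cl}(S)$ for the ancestors of $S$ in $\mathcal G$ and in $\mathcal H$, respectively, both including $S$.

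**Limitations and requirements.** Nodes are scalar and the coefficients are Markovian. Path-dependent drifts are covered when one conditions on histories. Our path segments include their starting values, so we do not treat increments detached from their own past. Each time partition has its own exceptional set of drifts, and the results hold simultaneously for countably many partitions.

**Contributions.** (a) We prove that v-separation is sound and generically complete. (b) We decide the faithfulness conjecture for constant noise and for affine diffusion dependence. (c) We characterize the resulting equivalence classes of cyclic graphs and give an algorithm that finds the class.

## 2 Background and Related Work

**Markov properties on path space.** The acyclic Markov property of Manten et al. (2025a) was extended to cycles by E-separation (Manten et al., 2025b) and W-separation (Kempf et al., 2026). Both build on $\sigma$-separation, and both papers study the equivalence classes of their graphical criterion. Boeken and Mooij (2026) prove a $\sigma$-separation property for general SDEs and a d-separation property for a class with additive noise. Lacker et al. (2021) obtain Markov random field properties by factorizing a Girsanov density, a device we also use. These results show that separation implies independence. Our main contribution is the converse, for a criterion that finds more independences.

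**Typicality of faithfulness.** Almost all linear Gaussian and discrete Bayesian networks are faithful (Spirtes et al., 2000; Meek, 1995). Boeken et al. (2026) give nonparametric versions. The classical proof finds one dependent model and then uses analyticity. Two things obstruct its first step here: an autonomous drift acts identically on every time interval, and laws with different diffusion coefficients can be mutually singular.

**Determinism and cycles.** Geiger et al. (1990) handle deterministic nodes by enlarging the conditioning set. We combine this idea with moralization (Lauritzen et al., 1990). That quadratic variation gives noiseless observations of a signal is known in filtering (Crisan et al., 2009). Richardson (1997) characterized Markov equivalence for static cyclic graphs.

## 3 Methodology

Section 3.1 identifies the generic independence model. Section 3.2 derives what can be learned from it. All proofs are in Appendix A.

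### 3.1 The Independence Model of a Generic SDE

Fix a partition $0=t_0<\dots<t_m=T$. The *cell* $(k,r)$ stands for the path $X^k_{[t_{r-1},t_r]}$. A *query* consists of three sets of cells $A,B,C$, not necessarily disjoint. Any CI statement about finitely many path segments has this form. A hidden node is one that appears in no query.

The *cell graph* has arrows $(k,r)\to(k,r+1)$, and arrows $(i,r)\to(j,r)$ for $i\to j$ in $\mathcal G$. Let $\mathrm{An}$ consist of $A\cup B\cup C$ and its ancestors in this graph. Put

$$
\bar C=\{(i,r): i\in\mathrm{cl}(j)\text{ for some }(j,r)\in C\}.
$$

Cells outside $\bar C$ are called *free*.

**Definition 3.1 (v-separation).** Two free cells in $\mathrm{An}$ are *neighbors* if

- they are consecutive cells of one node, or
- they are $(i,r)$ and $(l,r)$, where $i,l\in\mathrm{fa}(j)$ for some $(j,r)\in\mathrm{An}$.

The set $C$ *v-separates* $A$ and $B$ if no chain of neighbors, even of length zero, joins a free cell of $A$ to a free cell of $B$.

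The enlargement from $C$ to $\bar C$ accounts for quadratic variation. Call $\sigma$ *revealing* if, for each $j$, the numbers $x_j$ and $\partial_j^l\sigma^j(x)$, $l\ge0$, determine $x_i$ for all $\mathcal H$-parents $i$ of $j$. This is automatic when $\mathcal H$ has no edges.

**Proposition 3.2.** *If $\sigma$ is revealing, then $X_C$ and $X_{\bar C}$ generate the same completed $\sigma$-algebra. There is a finite-dimensional space of perturbations, depending only on $\mathcal H$, such that almost every small perturbation of any $\sigma$ is revealing.*

Let $\mathfrak B$ be a separable Banach space of drifts compatible with $\mathcal G$, whose norm dominates the supremum norm. Assume that every smooth bounded compatible drift is a locally uniform limit of its elements. For example, each $\mu^k$ may range over $C_0^1(\mathbb R^{\mathrm{fa}(k)})$ or over a Gaussian reproducing kernel Hilbert space.

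**Theorem 3.3 (Soundness and generic completeness).** *Fix any $\mathcal H\subseteq\mathcal G$, any revealing $\sigma$, and any product initial law.*

*(i) For every drift, v-separation implies $X_A\perp\!\!\!\perp X_B\mid X_C$.*

*(ii) For each partition there is a nonzero real-analytic function $F$ on $\mathfrak B$ such that, whenever $F(\mu)\ne0$, every query on that partition satisfies*

$$
X_A\perp\!\!\!\perp X_B\mid X_C
\quad\Longleftrightarrow\quad
C\text{ v-separates }A\text{ and }B. \tag{2}
$$

*The drifts satisfying (2) for all partitions with rational $t_r/T$ contain a dense $G_\delta$ set. They have probability one under every Gaussian measure with full support in $\mathfrak B$.*

We call such models *v-faithful*. Part (ii) also applies to increasing finite-dimensional subspaces with dense union: for a fixed partition, (2) holds Lebesgue almost everywhere in every sufficiently large one.

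The main work is to construct a dependent model for the prescribed $\sigma$. We first find a Gaussian example with time-dependent coefficients. We then reproduce it with an autonomous drift that makes each node use its own position as a clock. Almost all relevant noise enters during short windows on which $\sigma$ is nearly constant.

Call $C$ a *history* if it contains, with each cell, all earlier cells of that node. For histories, part (i) also holds for bounded path-dependent drifts. Part (ii) then extends to separable Banach spaces of such drifts that contain $\mathfrak B$ and whose norm dominates the supremum norm.

The relation $X^I\perp\!\!\!\perp^+_{s,h}X^J\mid X^K$ of Manten et al. (2025a) means

$$
X^I_{[0,s]}\perp\!\!\!\perp X^J_{[s,s+h]}\mid X^J_{[0,s]},X^K_{[0,s+h]},
$$

for disjoint $I,J,K$. Their faithfulness assumption requires this to imply the corresponding d-separation in the *lifted graph*. That graph has vertices $k_0,k_1$ for past and future, arrows $k_0\to k_1$, and arrows $i_0\to j_0$, $i_0\to j_1$, $i_1\to j_1$ for each edge $i\to j$.

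**Theorem 3.4 (The affine family).** *Let $\mathcal G$ be acyclic, let $X_0$ be deterministic, and fix $s,h>0$. Let each $\mu^k$ range over the affine functions of $x_{\mathrm{fa}(k)}$.*

*(i) If the $\sigma^k$ are positive constants, almost every model is faithful to the lifted graph.*

*(ii) If each $\sigma^k$ also ranges over the affine functions of $x_{\mathrm{fa}(k)}$ and $\mathcal G$ has an edge, almost every model is unfaithful. Indeed, some edge $i\to j$ satisfies $X^i\perp\!\!\!\perp^+_{s,h}X^j\mid X^K$ for all $K,s,h$.*

In case (ii), their Algorithm 1 deletes a true edge even with a perfect oracle.

### 3.2 What a CI Oracle Can Recover

Suppose all nodes are observed. Two pairs $(\mathcal G,\mathcal H)$ are *equivalent* if they have the same v-separations on every partition. By Theorem 3.3, no algorithm based on queries with rational $t_r/T$ distinguishes generic models on equivalent pairs.

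Let $D(i)=\{l:i\in\mathrm{cl}(l)\}$. For nodes $i,j,k$, put $S=\mathrm{an}(\{i,j,k\})$. Write $i\sim_k j$ if the family of some node in $S$ meets both $D(i)$ and $D(j)$.

**Algorithm 1.** Put $s=T/2$. Paths without a subscript are taken on $[0,T]$.

1. For $i\ne j$, declare $i\in\mathrm{cl}(j)$ if $X^i_{[0,s]}\perp\!\!\!\perp X^i_{[s,T]}\mid X^j$. In that case also declare $i\in\mathrm{an}(j)$.
2. For $i\notin\mathrm{cl}(j)$, declare $i\in\mathrm{an}(j)$ unless $X^i_{[0,s]}\perp\!\!\!\perp X^j_{[s,T]}\mid X^{V\setminus D(i)}_{[0,s]}$.
3. For all $i,j,k$, declare $i\sim_kj$ unless $X^{S\cap D(i)}\perp\!\!\!\perp X^{S\cap D(j)}\mid X^{S\setminus(D(i)\cup D(j))}$.

**Theorem 3.5 (Equivalence classes).** *Two pairs are equivalent if and only if they have the same $\mathrm{cl}$, $\mathrm{an}$ and $\sim$. In a v-faithful model, Algorithm 1 finds these with $O(d^3)$ queries.*

**Corollary 3.6.**

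*(i) Two acyclic pairs are equivalent exactly when they have the same sets $\mathrm{cl}(j)$ and $\mathrm{cl}(\mathrm{fa}(j))$ for every $j$. Without volatility edges the graph is identified. If every edge is a volatility edge, only its transitive closure is identified.*

*(ii) Without volatility edges, two strongly connected graphs are equivalent exactly when their moral graphs agree.*

## 4 Examples

The following are exact consequences of the theorems for generic coefficients.

**Leveraging the direction of time.** Suppose $1\to2$ is a volatility edge. The past of $X^2$ determines the past of $X^1$, so $\perp\!\!\!\perp^+_{s,h}$ holds in both directions. This is consistent with Table 1 of Manten et al. (2025a), where their method has its largest error under diffusion dependence. Step 1 of Algorithm 1 above orients the edge.

**An undetectable edge.** Add a drift edge $2\to3$. Then $\mathrm{cl}(\mathrm{fa}(3))=\{1,2,3\}$ whether or not there is a drift edge $1\to3$. No query detects that edge, although the system is acyclic and fully observed.

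**Feedback.** With constant noise, the ring $1\to2\to3\to4\to1$ can be distinguished from the complete graph. It cannot be distinguished from the reversed ring, however the time intervals are staggered.

**The partially observed setting.** With constant noise, $1\to2$ and $1\to H\to2$ give the same ancestral graph when $H$ is hidden. For $0<s<s'<T$, the statement $X^1_{[0,s]}\perp\!\!\!\perp X^2_{[s',T]}\mid X^{\{1,2\}}_{[s,s']}$ holds only in the first model. Thus the oracle detects the hidden mediator.

## 5 Conclusion and Future Work

The path-segment independences of a generic diffusion are exactly its v-separations. This justifies a faithfulness assumption for SDEs, once volatility is accounted for, and it fixes the limits of discovery from those independences. The limits concern the oracle, since the full law still determines the generator. It remains to describe the equivalence classes under partial observation and to treat path-dependent diffusion coefficients.

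## A Proofs and Theoretical Digressions

### A.1 Notation and a Criterion for Independence

Write $K_r=\{k:(k,r)\in\bar C\}$. This set contains the $\mathcal H$-parents of each of its members.

Suppose $dP=L\,dQ$. By Bayes' formula, $\mathcal A\perp\!\!\!\perp\mathcal B\mid\mathcal C$ under $P$ if and only if

$$
\Delta:=E_Q[Lfg\mid\mathcal C]\,E_Q[L\mid\mathcal C]-E_Q[Lf\mid\mathcal C]\,E_Q[Lg\mid\mathcal C]=0 \tag{3}
$$

for all bounded $\mathcal A$-measurable $f$ and $\mathcal B$-measurable $g$. Taking a common dominating measure shows that CI is preserved by total variation limits (Lauritzen, 2024).

### A.2 Proof of Proposition 3.2

Observe $X^j$ on an interval. Its quadratic variation gives $\sigma^j(X_t)$ throughout that interval. If $f$ is smooth and $f(X)$ is determined there, then so is $\partial_jf(X)$, because

$$
d[X^j,f(X)]_t=\sigma^j(X_t)^2\,\partial_jf(X_t)\,dt.
$$

Hence all $\partial_j^l\sigma^j(X_t)$ are determined. An injective Borel map between Polish spaces has a Borel inverse on its image, so the $\mathcal H$-parents are determined too. Iterating gives $\mathrm{cl}(j)$.

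The second claim follows the argument of Sauer et al. (1991). Suppose $j$ has $p\ge1$ parents in $\mathcal H$. Let $\varphi_1,\dots,\varphi_{2p+2}$ be the functions $\cos(lx),\sin(lx)$ for $1\le l\le p+1$. Their Wronskian never vanishes. Put

$$
\sigma_c^j(x_j,y)=\sigma^j(x_j,y)+\sum_{l,i}c_{li}\varphi_l(x_j)\tanh y_i,\qquad y\in\mathbb R^p.
$$

For $y\ne y'$, the equations $\partial_j^l\sigma_c^j(x_j,y)=\partial_j^l\sigma_c^j(x_j,y')$, $0\le l\le2p+1$, have rank $2p+2$ in $c$. Their solutions $(c,x_j,y,y')$ therefore form a manifold of dimension $\dim c-1$. Its projection onto $c$ is a null set. ∎

### A.3 Proof of Theorem 3.3(i)

Call the cells of $\bar C$ *public*. Color a free cell of $\mathrm{An}$ red if a chain of neighbors joins it to $A$, and blue otherwise. The free cells of $B$ are blue. It suffices to show that red and blue are independent given the public cells.

First work under the driftless law $P_0$ and induct over the intervals. The initial values are independent and are assigned the status of their first cells. On interval $r$, add information in three steps.

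1. Make the starting values of the nodes in $K_r$ public. Each was already public or known to one color, so weak union preserves CI.
2. Add the path of $X^{K_r}$. It is a function of these starting values and fresh noise.
3. Add the red and blue paths. For each color, the starting values and the $\mathcal H$-parents are public or of that color. Its paths are therefore functions of its own past, the public information, and its own fresh noise.

Each step preserves CI.

The density of $P_\mu$ with respect to $P_0$ is

$$
L_\mu=\prod_{(j,r)}\exp\left(\int_{t_{r-1}}^{t_r}\frac{\mu^j}{(\sigma^j)^2}\,dX^j-\frac12\int_{t_{r-1}}^{t_r}\frac{(\mu^j)^2}{(\sigma^j)^2}\,dt\right). \tag{4}
$$

Under $P_0$, the paths $X_{\mathrm{An}}$ are functions of the initial values and the noise on $\mathrm{An}$. Given these, the product of the factors outside $\mathrm{An}$ is an exponential martingale in the remaining noise, with bounded integrand. It has conditional mean one.

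Each factor inside $\mathrm{An}$ involves one family, hence only public cells and a single color. The restricted density is thus a function of red and public cells times a function of blue and public cells. Such a change of measure preserves CI, by (3). Proposition 3.2 replaces $\bar C$ by $C$.

If $C$ is a history, so is $\bar C$. The whole past of any family is then public or of a single color, and the proof applies to path-dependent drifts. ∎

### A.4 A Time-Dependent Gaussian Witness

Let $\mathcal M$ be the Hilbert space of square-integrable matrix functions on $[0,T]$ with $M_{ji}=0$ unless $i\in\mathrm{fa}(j)$. Let $dG=M(t)G\,dt+dW$, with $G_0=0$.

**Lemma A.1.** *Suppose $C$ does not v-separate $A$ and $B$. There are $M\in\mathcal M$ and node–time points $p,q$, interior to free cells of $A$ and $B$ respectively, with $\mathrm{Cov}(G_p,G_q\mid G_{\bar C})\ne0$.*

*Proof.* The conditional covariance is the reproducing kernel of

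$$
\{h\in H^1([0,T];\mathbb R^d):h(0)=0,\ h|_{\bar C}=0\}
$$

with inner product $\mathcal E_M(h,h')=\int(\dot h-Mh)\cdot(\dot h'-Mh')\,dt$. This form is coercive by Gronwall's inequality, and it is polynomial in $M$. Its inverse is therefore analytic on $\mathcal M$.

Take $p$ interior to a free cell of $A$, at time $t_p$. Let $u$ represent evaluation at $p$, and put $\xi=\dot u-Mu$. Testing against functions supported in a free cell gives, away from $t_p$,

$$
\dot u_k=\xi_k+\sum_iM_{ki}u_i,\qquad
\dot\xi_k=-\sum_jM_{jk}\xi_j
\quad\text{on free cells of }k. \tag{5}
$$

On a cell of $j$ in $\bar C$ we instead have $u_j=0$ and $\xi_j=-\sum_lM_{jl}u_l$.

By (5), $u_k(t)$ and $\xi_k(t)$ are continuous in $t\ne t_p$ inside free cells, and they are analytic in $M$. The functions $M$ that equal a prescribed matrix near a given $t$ are dense in $\mathcal M$. So in an identity valid for all $M$, we may treat the entries $M(t)$ as independent of these values $u_k(t),\xi_k(t)$.

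Let $U$ be the set of free cells on which $u$ is nonzero somewhere, for some $M$ and $p$. Define $\Xi$ likewise using $\xi$. We prove continuous-time versions of the Bayes-ball rules (Shachter, 1998), with parents and children taken in the cell graph.

- **(a)** Free cells of $A$ lie in $\Xi$, and $\Xi\subseteq U$.
- **(b)** Free children of cells in $U$ lie in $U$.
- **(c)** Free parents of cells in $\Xi$ lie in $\Xi$.
- **(d)** If $(l,r)\in U$ has a child $(j,r)\in\bar C$, every free parent $(i,r)$ of that child lies in $\Xi$.
- **(e)** If $(k,r)\in U$ and $(k,r+1)\in\bar C$, then $(k,r)\in\Xi$.

*Rules within one interval.* The function $\xi$ has a jump of size one at $p$, which gives the first part of (a). If $u_k$ vanishes on a free cell for all $M$, the first equation in (5) forces $\xi_k=0$ and $u_i=0$ for all parents $i$. This gives the rest of (a), and (b) within an interval.

If $\xi_i$ vanishes on a free cell $(i,r)$ for all $M$, the second equation gives

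$$
\sum_{j\notin K_r}M_{ji}\xi_j-\sum_{j\in K_r}\sum_lM_{ji}M_{jl}u_l=0.
$$

The monomials in $M(t)$ are distinct, so their coefficients vanish. This gives (d), and (c) within an interval.

*Rules across intervals.* Fix a maximal free interval $(\alpha,\beta)$ of node $k$. Let $\phi$ be one of the functionals

$$
h\mapsto h_k(\tau),\qquad h\mapsto\int_J(\dot h-Mh)_k\,dt,
$$

where the point $\tau$ or closed interval $J$ lies inside one of its cells. Let $\tilde u$ represent $\phi$, and put $\tilde\xi=\dot{\tilde u}-M\tilde u$.

Suppose $\phi(u)=0$ for all $M$. Take $t\in(\alpha,\beta)$ away from the partition points, from $t_p$, and from $\tau$ or $J$. Varying $M_{kk}$ near $t$ leaves $\phi$ unchanged, and the derivative of $\phi(u)$ is $\int\delta M_{kk}(\xi_k\tilde u_k+\tilde\xi_ku_k)\,dt$. Thus

$$
\xi_k\tilde u_k+\tilde\xi_ku_k=0\quad\text{near }t.
$$

For $M$ vanishing near $t$, differentiating in time gives $2\xi_k\tilde\xi_k=0$ at $t$. By density this holds for every $M$. The two summands above have zero sum and zero product, so both vanish. Analyticity now gives two implications:

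- if $\tilde u_k(t)\ne0$ at $M=0$, then $\xi_k(t)=0$ for all $M$;
- if $\tilde\xi_k(t)\ne0$ at $M=0$, then $u_k(t)=0$ for all $M$.

At $M=0$, the kernel on $(\alpha,\beta)$ is that of a Brownian bridge if a cell of $\bar C$ follows, and of a Brownian motion otherwise.

For evaluation at $\tau$, we have $\tilde\xi_k>0$ on $(\alpha,\tau)$. So vanishing of $u_k$ on a cell passes to earlier cells of the interval. This completes (b).

For the integral over $J$, we have $\tilde\xi_k=\mathbf 1_J-\kappa$, where $\kappa=|J|/(\beta-\alpha)$ for a bridge and $\kappa=0$ otherwise. In both cases $\tilde u_k>0$ between $J$ and $\beta$. So vanishing of $\xi_k$ passes to later cells, completing (c). For a bridge, $\tilde\xi_k\ne0$ off $J$. Since $J$ is arbitrary, vanishing of $\xi_k$ on a cell forces vanishing of $u_k$ there. This is (e).

*Conclusion.* Suppose $U\cap B=\emptyset$. From a cell of $U\cap\mathrm{An}$, follow a directed path until it first meets $A\cup B\cup\bar C$. By (b), its free cells lie in $U$, so it ends in $A$ or $\bar C$. Its last free cell lies in $\Xi$ by (a), (d) or (e). Going backwards with (c) shows that $U\cap\mathrm{An}\subseteq\Xi$.

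Rules (b), (c) and (d) now show that $U\cap\mathrm{An}$ is closed under taking neighbors. It contains the free cells of $A$ and misses $B$, which contradicts the assumption. ∎

### A.5 An Autonomous Witness with Prescribed Diffusion

**Lemma A.2.** *Suppose $C$ does not v-separate $A$ and $B$. For every $\sigma$ as in (1), some smooth bounded compatible drift makes $X_A$ and $X_B$ dependent given $X_{\bar C}$.*

*Proof.* **Step 1: preparing the target.** Take $M,p,q$ from Lemma A.1, and refine the partition to include the times of $p$ and $q$. By density we may take $M$ smooth and zero near all partition points. By analyticity along $\varepsilon M$, we may take it so small that the solution of $\dot v=Mv$, $v(0)=\mathbf 1$, stays positive. Then $Y_k=G_k/v_k$ solves

$$
dY_k=\sum_{i\ne k}a_{ki}(s)(Y_i-Y_k)\,ds+w_k(s)\,dW^k_s, \tag{6}
$$

where $a_{ki}=M_{ki}v_i/v_k$ and $w_k=1/v_k$. The variables $Y_p,Y_q$ are dependent given $Y_{\bar C}$. Extend $a,w$ as constants beyond $[0,T]$.

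**Step 2: the construction.** For large $n$, put

$$
\theta_r(z)=t_r+\frac{z-n^8t_r}{n^2},\qquad
I_r=\theta_r^{-1}\big([t_{r-1}-1/n,\ t_r+1/n]\big).
$$

These intervals have length $O(n^2)$ and are far apart. Define smooth increasing bijections $\Phi_k$ of $\mathbb R$, with $\Phi_k(0)=0$, from left to right as follows. Write $\Phi(z)=(\Phi_k(z_k))_k$.

- At distance at least one from all $I_r$, let $\Phi_k'=n$.
- On $I_r$, let $\Phi_k'=n^{-3}\sigma^k(x_r)/w_k(\theta_r)$, where $x_r=\Phi((\min I_r-1)\mathbf 1)$.
- On the remaining unit intervals, interpolate so that $\Phi_k'\ge cn^{-3}$ and its integral is at most $1/n$.

Then $\Phi-x_r=O(1/n)$ on $I_r^d$. Let $\chi_n$ be smooth, compactly supported, and equal to the identity on $[-n,n]$. Starting from $Z_0=\Phi^{-1}(X_0)$, solve

$$
dZ_k=\Big[n^8+n^6\sum_r\mathbf 1_{I_r}(Z_k)\sum_{i\ne k}a_{ki}(\theta_r(Z_k))\chi_n(Z_i-Z_k)\Big]dt
+\frac{\sigma^k(\Phi(Z))}{\Phi_k'(Z_k)}\,dW^k.
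$$

The drift is smooth because $a$ vanishes near the partition points. By Itô's formula, $X=\Phi(Z)$ solves (1) with the prescribed $\sigma$ and a smooth bounded compatible drift. The process $Y^n_t=Z_t-n^8t\mathbf 1$ carries the same information as $X$ on each cell, and $Y^n_0\to0$ in probability.

Split interval $r$ into its final fraction $n^{-6}$, the *window*, and the preceding *pause*. Fix $R$, and consider times at which $|Y^n|\le R$.

During a pause, $Y^n$ has zero drift for large $n$. Its squared volatility is $O(n^{-2})$, except for a time $O(n^{-7})$ during which it is $O(n^6)$. Its quadratic variation over the pause is therefore $O(1/n)$. If its starting values are tight, its displacement tends to zero in probability.

In the window, substitute $t=t_r-n^{-6}(t_r-s)$, with $s\in[t_{r-1},t_r]$, and rescale the Brownian motions. Then $\theta_r(Z_k)=s+Y^n_k/n^2$, and

$$
dY^n_k=\sum_{i\ne k}a_{ki}\Big(s+\frac{Y^n_k}{n^2}\Big)(Y^n_i-Y^n_k)\,ds
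+w_k\Big(s+\frac{Y^n_k}{n^2}\Big)\frac{\sigma^k(\Phi(Z))}{\sigma^k(x_r)}\,dW^k_s. \tag{7}
$$

These coefficients and all their spatial derivatives converge locally uniformly to those of (6).

**Step 3: total variation convergence in a window.** Weak convergence does not preserve CI, so we pass to variables that converge in total variation. For $k\in K_r$, define $d\omega_k$ as $dY^n_k$ divided by its volatility. The *record* of the window consists of the path $\omega$ and the final values of the coordinates outside $K_r$. Define the record of (6) in the same way.

We claim that, for starting points $y_n\to y$, the record of (7) converges in total variation to that of (6).

Cut off the coefficients outside a large ball, so that the drifts are bounded and converge uniformly, and the volatilities converge to $w$ uniformly with all spatial derivatives. This changes the laws by at most the exit probabilities, whose upper limits tend to zero as the ball grows.

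Now remove the drifts by Girsanov's theorem, and drive all the driftless equations by one Brownian motion $\widetilde W$. Then $\omega=\widetilde W^{K_r}$, and the Girsanov densities converge in $L^1$.

For $z\in\mathbb R^{V\setminus K_r}$, let $\Psi_n(z)$ be the final values outside $K_r$ when those driving noises receive the constant drift $z$. Stability of SDEs with parameters gives $\Psi_n\to\Psi$ in $C^1_{\mathrm{loc}}$, in probability. Indeed, the first two derivatives in $z$ solve linear equations with convergent coefficients, so moment estimates and Sobolev embedding apply (see Kunita, 1990). The limit is the invertible affine map

$$
\Psi(z)_k=\Psi(0)_k+z_k\int_{t_{r-1}}^{t_r}w_k\,ds.
$$

Take $z$ standard Gaussian and independent of $\widetilde W$. The shifted noise has a law equivalent to Wiener measure. Hence the laws of the records are images under $(\widetilde W^{K_r},\Psi_n(z))$ of measures whose densities in $(\widetilde W,z)$ converge in $L^1$.

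Fix $\widetilde W$, along a subsequence on which $\Psi_n$ converges almost surely. On each ball, $\Psi_n$ is eventually a diffeomorphism onto its image. By change of variables, the images of any integrable density in $z$ converge in total variation. Integrating over $\widetilde W$ proves the claim, since the argument applies within every subsequence.

**Step 4: conclusion.** Form the full record from $X_0$, the window records, and the paths $\omega$ during the pauses, each rescaled to a Brownian path on $[0,1]$. With probability tending to one, the pause paths are the driving noises themselves.

Induct over $r$. Pauses change the state by $o(1)$ in probability. In a window, the increments of the coordinates in $K_r$ differ from $\int w_k\,d\omega_k$ by $o(1)$ in probability. The convergence in Step 3 is uniform over compact sets of starting points. By the Markov property, the full record therefore converges in total variation. Its limit consists of the records of (6), together with $X_0$ and Brownian pause paths that are independent of them.

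The volatilities of the nodes in $K_r$ depend only on $K_r$. Given their starting values, their paths and $\omega$ thus determine each other. It follows that $X_{\bar C}$ is generated by a fixed part of the record: the values $X_0^{K_1}$, all paths $\omega$, and the values at $t_{r-1}$ of the nodes in $K_r\setminus K_{r-1}$. The variables $Y^n_p,Y^n_q$ are also entries of the record.

If $X_A\perp\!\!\!\perp X_B\mid X_{\bar C}$ held for all large $n$, Section A.1 would give $Y_p\perp\!\!\!\perp Y_q\mid Y_{\bar C}$. This contradicts Step 1. ∎

### A.6 Proof of Theorem 3.3(ii)

Fix a query that is not v-separated. Approximate the drift of Lemma A.2 locally uniformly by elements of $\mathfrak B$. Girsanov's theorem, applied up to the exit from large balls, gives convergence in total variation. Hence some $\mu_*\in\mathfrak B$ also gives dependence.

Apply (3) with $Q=P_0$, $L=L_\mu$ and $\mathcal C=\sigma(X_{\bar C})$. Choose $f,g$ such that $\Delta_{\mu_*}\ne0$, and put

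$$
F_{A,B,C}(\mu)=E_0[\Delta_\mu\operatorname{sign}\Delta_{\mu_*}].
$$

For complex bounded drifts, (4) is locally bounded in every $L^p(P_0)$, $p<\infty$, and holomorphic along complex lines. So $F_{A,B,C}$ is real-analytic. It is positive at $\mu_*$ and vanishes whenever CI holds. Let $F$ be the product over the finitely many such queries. Part (i) and Proposition 3.2 give (2). The same argument works in a larger space of path-dependent drifts.

The zero set of $F$ is closed and nowhere dense. For a Gaussian measure with full support, choose a countable set of Cameron–Martin directions that is dense in $\mathfrak B$. Through every point, one of these directions gives a line on which $F$ is not identically zero. Such a line contains countably many zeros. Disintegration along each direction shows that the zero set is null. Finally, intersect over the rational partitions. ∎

### A.7 Proof of Theorem 3.4

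**Part (i).** Rescale to unit noise. Constant terms in the drift do not affect covariances. As in Section A.4, conditional covariances are analytic in the constant drift matrix $M$. It suffices to find one dependent model for each d-connected query.

Take a walk in the lifted graph from some $a_0\in I_0$ to $J_1$ whose colliders are conditioned and whose other vertices are not. Stop it at its first visit to $J_0\cup J_1$. If it ends with $i_0\to b_0$, replace that arrow by $i_0\to b_1$. The walk now ends at some $b_1\in J_1$, and all its colliders are copies of nodes in $K$.

Give weight $\eta$ to the edges of $\mathcal G$ that the walk uses and that point into $K\cup\{b\}$. Give weight one to its other edges, and set all remaining entries of $M$ to zero.

No weighted edge leaves $K$, and exactly one meets $b$. If that edge leaves $b$, then $X^b$ is Brownian, and conditioning on its past removes its noise before time $s$. If it enters $b$, we treat $b$ as one more observed sink.

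In either case, the remaining conditioning consists of observations $dO=\eta\zeta\,dt+dW$. Here $\zeta$ consists of sums of parent coordinates and is independent of the observation noise. All covariance kernels before these observations are nonnegative. Let $\Sigma$ be the covariance operator of $\zeta$ on the observation intervals. Conditioning subtracts a bilinear expression in $\eta^2(I+\eta^2\Sigma)^{-1}$. Its Neumann series gives, for small $\eta$,

$$
\mathrm{Cov}\big(X^a_s,X^b_{s+h}\mid X^J_{[0,s]},X^K_{[0,s+h]}\big)
=\eta^e\sum_{l\ge0}(-\eta^2)^lc_l.
$$

Here $e=1$ if the last edge enters $b$, and $e=0$ otherwise. Each $c_l$ is a sum of integrals of products of $l+1$ nonnegative kernels.

Every collider-free section of the walk makes the corresponding kernel positive, at least for observation times after $s$. So $c_l>0$ when $l$ is the number of colliders, and the covariance is not identically zero.

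**Part (ii).** Write $\sigma^k(x)=e_k+\sum_i\beta_{ki}x_i$. Choose a node $j$ whose parent set $P$ is nonempty and consists of sources. Almost surely all allowed $\beta_{ki}$ are nonzero and the numbers $\beta_{ii}^{-2}$, $i\in P$, have distinct subset sums.

Let $\mathcal R$ be the algebra of polynomials $f$ for which $X^j_{[0,s]}$ determines $f(X)$ on $[0,s]$. Quadratic covariation shows that it is closed under

$$
\langle f,g\rangle=\sum_k(\sigma^k)^2\,\partial_kf\,\partial_kg.
$$

It contains $x_j$, $(\sigma^j)^2$, and $\langle x_j,(\sigma^j)^2\rangle=2\beta_{jj}(\sigma^j)^3$. Hence it contains $\sigma^j$ and $u=\sum_{i\in P}\beta_{ji}x_i$.

Put $y_i=\beta_{ji}\beta_{ii}\sigma^i$. Then

$$
\langle u,u\rangle=\sum_{i\in P}\beta_{ii}^{-2}y_i^2,\qquad
\langle u,y_i\rangle=y_i^2.
$$

Iterating gives $\sum_i\beta_{ii}^{-2}y_i^l\in\mathcal R$ for every $l\ge2$. These moments and the known total mass determine the measure $\sum_i\beta_{ii}^{-2}\delta_{y_i}$. By the subset-sum condition, this measure determines each $y_i$, and hence each $x_i$.

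Thus $X^i_{[0,s]}$ is a function of $X^j_{[0,s]}$ for every $i\in P$, which gives the stated independences. They violate faithfulness because $i_0\to j_1$ is an arrow of the lifted graph. ∎

### A.8 Proofs of Theorem 3.5 and Corollary 3.6

We first check the three steps of Algorithm 1.

1. If $i\in\mathrm{cl}(j)$, both cells of $i$ lie in $\bar C$. Otherwise they are free neighbors.
2. The set $V\setminus D(i)$ is closed under $\mathrm{cl}$. If $i\in\mathrm{an}(j)$, a chain runs from $(i,1)$ to $(i,2)$ and on to $(j,2)$. Otherwise $D(i)\cap\mathrm{an}(j)=\emptyset$. Every cell of $\mathrm{An}$ in the second interval then has its predecessor in $\bar C$, so the query is v-separated.
3. The conditioning set is closed under $\mathrm{cl}$, and the three sets cover $S$. The query is therefore connected exactly when a family in $S$ meets both of the first two sets.

So the algorithm is correct, and equivalent pairs have the same three invariants.

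Conversely, $\mathrm{an}$ and $\mathrm{cl}$ determine $\mathrm{An}$ and $\bar C$ for every query. It remains to determine connectivity within one interval. There the nodes in $\mathrm{An}$ form an ancestral set $S'$, and the conditioned nodes form a set $K=\mathrm{cl}(K)$.

We claim that connectivity on $S'\setminus K$ is generated by the relations $i\sim_kj$ with $k\in S'$. Two members of $\mathrm{fa}(k)$ satisfy this relation. In the other direction, suppose $i\sim_kj$ with $i,j\notin K$. Paths in $\mathcal H$ lead from $i$ and $j$ to one family in $S'$. They stay in $S'$ because it is ancestral, and they avoid $K$ because $K=\mathrm{cl}(K)$. So $i$ and $j$ are connected. This proves Theorem 3.5.

For Corollary 3.6(i), note that $\mathrm{fa}(l)$ meets $D(i)$ exactly when $i\in\mathrm{cl}(\mathrm{fa}(l))$. The sets $\mathrm{cl}(\mathrm{fa}(l))$ thus determine $\mathrm{an}$, by transitive closure, and then $\sim$. Conversely, in an acyclic graph the only family of a node in $\mathrm{an}(j)$ that meets $D(j)$ is $\mathrm{fa}(j)$. Hence $i\in\mathrm{cl}(\mathrm{fa}(j))$ exactly when $i\in\mathrm{an}(j)$ and $i\sim_jj$.

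For part (ii), we always have $S=V$ and $D(i)=\{i\}$. For $i\ne j$, the relation $i\sim_kj$ is then adjacency in the moral graph. ∎
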